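# The worst-case Bahadur remainder for pairwise positively quadrant dependent sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary, pairwise positively quadrant dependent sequences with a regular marginal density and covariances $O(k^{-b})$, $b>2$. We show that the remainder in the Bahadur representation of a sample quantile is
$$O_P\big(n^{-\frac34+\frac1{2b}}(\log n)^{1-\frac1{2b}}\big),$$
and we construct examples showing that this is the exact worst-case order, logarithm included. The power of $n$ is attained by a single sequence and is also optimal for almost sure bounds. The upper bound improves Douge's rate for associated sequences under a weaker hypothesis. The lower bounds, which concern the quadrant dependent class, come from a random height function on the 3-regular tree.

## 1. Introduction

Consider a strictly stationary sequence $(X_n)_{n\ge1}$ whose marginal distribution function $F$ has a density $f$. Fix $0<p<1$, put $q=1-p$, and write $\xi_p$ for the $p$th quantile of $F$. The empirical distribution function and the sample quantile are
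$$F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1_{\{X_i\le x\}},\qquad \xi_{n,p}=\inf\{x:F_n(x)\ge p\}.$$
We study the Bahadur remainder
$$R_n=\xi_{n,p}-\xi_p-\frac{p-F_n(\xi_p)}{f(\xi_p)}.$$

For independent observations, Bahadur [1] bounded $R_n$ by $n^{-3/4}$ up to logarithms, and Kiefer [7] found its exact order. Dependent versions are due to Sen [12], Wu [16] and Wendler [15], among others. The closest work to ours is that of Douge [3]. For associated sequences with covariances $O(k^{-b})$, $b>(5+\sqrt{17})/2$, it gives the almost sure rate $n^{-\frac34+\frac1{2(b-1)}}$ up to a logarithm, using moment inequalities of Shao and Yu [14]. We know of no better published rate under these assumptions.

We ask how far this result can be taken when association is weakened to a condition on pairs. Under the same assumptions on $f$, the representation holds for every $b>2$, and the loss $\frac1{2(b-1)}$ falls to $\frac1{2b}$. Our main contribution is to show that, under the pairwise condition, neither the range $b>2$ nor the loss $\frac1{2b}$ can be improved. We also determine the logarithmic factor in the worst-case rate in probability.

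The condition on pairs is due to Lehmann [8]. A pair $(X,Y)$ is *positively quadrant dependent* (PQD) if
$$H_{X,Y}(x,y):=P(X\le x,Y\le y)-P(X\le x)P(Y\le y)\ge0,\qquad x,y\in\mathbb R.$$
A sequence is *pairwise PQD* if any two of its terms are PQD. Every sequence that is associated in the sense of Esary, Proschan and Walkup [4] has this property.

The idea of the examples is as follows. If two PQD uniform variables always enter a given interval of length $h$ together, their covariance is at least of order $h^2\log(1/h)$. This order is attained by a law modelled on the planar Hammersley point set. The positive dependence of that set was found by Gabai [5] and explained through association by Gnewuch, Kritzer, Owen and Pan [6]. The difficulty is to realize such extremal laws at all lags of one stationary sequence. We do so with a random version of the folding of the 3-regular tree onto a half-line, known from the action of $GL_2(\mathbb F_2[t])$ (Serre [13], Chapter II). For the last logarithm we adapt an idea of Narayanan [9] on pairwise independent random walks.

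## 2. Main results

We use two assumptions.

**(A.1)** The density $f$ is bounded, $f(\xi_p)>0$, and $f'$ exists and is bounded near $\xi_p$.

**(A.2)** The sequence is square integrable and pairwise PQD, and $\operatorname{Cov}(X_1,X_{k+1})\le b_0k^{-b}$ for all $k\ge1$, where $b,b_0>0$.

Let $\mathcal P(b,b_0)$ be the class of strictly stationary sequences that satisfy (A.2) and have uniform marginals on $[0,1]$. They all satisfy (A.1). The letter $c$ stands for positive constants that do not depend on $n$ and may vary from line to line. Put
$$s_n=n^{-\frac34+\frac1{2b}}(\log n)^{-\frac1{2b}},\qquad r_n=s_n\log n.$$

**Theorem 2.1.** *Assume (A.1), and (A.2) with $b>2$. Then*
$$R_n=O_P(r_n)\qquad\text{and}\qquad R_n=O_{a.s.}\big(n^{-\frac34+\frac1{2b}}\log^4n\big).$$
*Moreover, there is $c=c(b,b_0,p)$ such that, for all $K\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P(b,b_0)}P(|R_n|>Kr_n)\le c/K. \tag{1}$$

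**Theorem 2.2.** *For every $b>2$, $b_0>0$ and $0<p<1$, there is a sequence in $\mathcal P(b,b_0)$ for which the variables $\mathbf 1_{\{X_i\le\xi_p\}}$ are independent and*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}P(|R_n|\le\varepsilon s_n)=0.$$
*In particular, $\limsup_n n^\rho|R_n|=\infty$ almost surely for every $\rho>\frac34-\frac1{2b}$.*

**Theorem 2.3.** *For every $b>2$, $b_0>0$ and $0<p<1$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P(b,b_0)}P(R_n>c\,r_n)\ge\frac1{40}.$$

**Remark 1.** By (1) and Theorem 2.3, $r_n$ is the exact worst-case order in probability. The sequence used in Theorem 2.3 depends on $n$, whereas the one in Theorem 2.2 does not. We do not claim that the factor $\log^4n$ in the almost sure bound is optimal.

**Remark 2.** The condition $b>2$ is necessary. For every $b_0>0$, some sequence in $\mathcal P(2,b_0)$ has $R_n\ne o_P(n^{-1/2})$. This is proved at the end of Section 3.

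**Remark 3.** For associated sequences, Theorem 2.1 improves both the range of $b$ and the exponent in [3, Theorem 2.3]. Our examples are only shown to be pairwise PQD, so they give no lower bound within the associated class. They do show that any further gain in that class must use more than the quadrant dependence of pairs.

## 3. Proofs of main results

Theorem 2.1 rests on two lemmas. An estimate of type (i) below is due to Demichev [2]. Parts (ii) and (iii) take the place of [14, Lemma 5.1], which treats a single interval. It is essential that they do not depend on the number of intervals.

**Lemma 3.1.** *Let $(U,V)$ be PQD with uniform marginals on $[0,1]$, and put $H=H_{U,V}$ and $\kappa=\operatorname{Cov}(U,V)$. Partition an interval $\Delta\subset[0,1]$ of length $h\le e^{-7}$ into finitely many intervals $I$, and put $\Gamma=\sum_I\operatorname{Cov}(\mathbf 1_I(U),\mathbf 1_I(V))$. Then*

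*(i) $\sup H\le2l\sqrt\kappa+2^{1-l}$ for every integer $l\ge1$;*

*(ii) $\Gamma\le5(\kappa^{1/2}+h^{2/3}\kappa^{1/3})$;*

*(iii) $\Gamma\le\min\big\{h,\ h^{3/2}+8\sqrt{\kappa/\log(1/h)}\big\}$.*

**Proof.** The function $H$ is nonnegative, 1-Lipschitz in each variable and zero outside $(0,1)^2$. By Lemma A1 its integral is $\kappa$, and we may assume $\kappa>0$. For every rectangle $\Pi=(s,s']\times(t,t']$ in $\mathbb R^2$,
$$P((U,V)\in\Pi)\le|\Pi|+H(s,t)+H(s',t')-H(s,t')-H(s',t). \tag{2}$$

(i) Fix $s,t\in[0,1]$. Applying (2) to $(s+u,s+2u]\times(t-v,t]$ gives
$$H(s+u,t)\le H(s+2u,t)+H(s+u,t-v)+uv.$$
Let $a_l$ be the mean of $H(s+u,t)$ over $2^{-l}<u\le2^{1-l}$. Average the inequality over these $u$ and over $0<v\le2^l\sqrt\kappa$, a region of area $\sqrt\kappa$. We get $a_l\le a_{l-1}+2\sqrt\kappa$. Since $a_0=0$ and $H(s,t)\le a_l+2^{1-l}$, (i) follows.

(ii) Let $S=\bigcup_I I\times I$ and $S_\rho=S+[-\rho,\rho]^2$. Consecutive enlarged squares overlap in an area $4\rho^2$, so $|S_\rho|\le|S|+4h\rho+4\rho^2$. Apply (2) to the square of side $2\rho$ centred at $(x,y)$, and integrate over $(x,y)\in S_\rho$. This gives
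$$4\rho^2P((U,V)\in S)\le4\rho^2|S_\rho|+2\kappa.$$
Hence $\Gamma\le4h\rho+4\rho^2+\kappa/(2\rho^2)$. Take $\rho=\min\{\kappa^{1/4},(\kappa/h)^{1/3}\}$.

(iii) We have $\Gamma\le M:=P(U\in\Delta,V\in\Delta)\le h$. Suppose that $M>h^{3/2}$, and let $z$ be the centre of $\Delta$. On $G=\{u,v\ge h/2:\ uv\le M/8\}$, inequality (2) gives
$$H(z+u,z+v)+H(z-u,z-v)\ge M-4uv\ge M/2.$$
Also $|G|\ge\frac M8\big(\log\frac M{2h^2}-1\big)\ge\frac M{32}\log\frac1h$. Integrating over $G$ yields $\kappa\ge\frac{M^2}{64}\log\frac1h$. ∎

**Lemma 3.2.** *Let $(U_i)\in\mathcal P(b,b_0)$ with $b>2$. For an interval $T$ of integers, put $S(T,I)=\sum_{i\in T}(\mathbf 1_I(U_i)-|I|)$. Then*
$$E\,S(T,(0,p])^2\le c|T|. \tag{3}$$
*If $\Delta$ is partitioned as in Lemma 3.1 and $|T|\le h^{-2}\log^5(1/h)$, then*
$$\sum_IE\,S(T,I)^2\le c|T|\,v(h),\qquad v(h):=h^{1-\frac2b}\big(\log\tfrac1h\big)^{-\frac1b}. \tag{4}$$
*The constants depend only on $b$ and $b_0$.*

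**Proof.** Part (i) gives $\sup H_{U_1,U_{k+1}}\le ck^{-b/2}\log(2k)$, which is summable. This proves (3).

Let $\Gamma_k$ be the quantity $\Gamma$ for $(U_1,U_{k+1})$. The left side of (4) is at most $|T|(h+2\sum_{k<|T|}\Gamma_k^+)$. Put $\ell=\log(1/h)$ and $k_0=h^{-3/b}$. By (iii),
$$\sum_{k\le k_0}\Gamma_k^+\le k_0h^{3/2}+\int_0^\infty\min\{h,c\,\ell^{-1/2}x^{-b/2}\}\,dx\le h^{\frac32-\frac3b}+c\,v(h).$$
For $k_0<k<|T|$ we use (ii). We bound $k^{-b/3}$ by $k_0^{1-b/3}/k$ if $b\ge3$, and by $|T|^{1-b/3}/k$ if $b<3$. This gives
$$\sum_{k_0<k<|T|}\Gamma_k^+\le c\,h^{\frac32-\frac3b}+c\,\ell^3\big(h^{\frac53-\frac3b}+h^{\frac23(b-2)}\big).$$
Since $b>2$, all three exponents exceed $1-\frac2b$. ∎

**Proof of Theorem 2.1.** Put $U_i=F(X_i)$. By Lemma A1, $(U_i)\in\mathcal P(b,\|f\|_\infty^2b_0)$. Let $E_n$ be its empirical distribution function and $\eta_n=F(\xi_{n,p})$ its sample quantile. Define
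$$t_n=2p-E_n(p),\qquad \omega_n(h)=n\sup_{|t-p|\le h/2}|E_n(t)-E_n(p)-(t-p)|.$$
If $\omega_n(h)<nx$ and $|t_n-p|+x\le h/2$, then $E_n(t_n-x)<p<E_n(t_n+x)$, and therefore
$$|\eta_n-t_n|\le x. \tag{5}$$

We bound $\omega_n$ by the Rademacher–Menshov method. Let $n\le2^m$, and let $\mathcal I_l$ be the partition of $\Delta=(p-h/2,p+h/2]$ into $2^l$ equal intervals. An initial segment of $\Delta$ ending on the grid of $\mathcal I_m$ is a disjoint union of at most one interval from each $\mathcal I_l$, $0\le l\le m$. Using the monotonicity of $E_n$ between grid points, we get
$$\omega_n(h)\le2+2\sum_{l=0}^m\Big(\sum_{I\in\mathcal I_l}S([1,n],I)^2\Big)^{1/2}.$$
We may also split $[1,n]$ into dyadic blocks, at most one of each length. Whenever $2^m\le h^{-2}\log^5(1/h)$, (4) therefore gives
$$\|\omega_n(h)\|_2\le2+cm\sqrt{n\,v(h)},\qquad \Big\|\max_{n\le2^m}\omega_n(h)\Big\|_2\le2+cm^2\sqrt{2^mv(h)}. \tag{6}$$

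First take $h=4Kn^{-1/2}$ and $m=\lceil\log_2n\rceil$. For large $n$, (3) and (6) give
$$P(|t_n-p|>h/4)\le c/K^2,\qquad P(\omega_n(h)\ge Knr_n)\le c/K.$$
As $r_n=o(n^{-1/2})$, (5) shows that $P(|\eta_n-t_n|>Kr_n)\le c/K$ for large $n$. All bounds are uniform over the class, so (1) follows.

Next take $h=m^22^{-m/2}$. The dyadic splitting and (3) give $\|\max_{n\le2^m}n|t_n-p|\|_2\le cm2^{m/2}$. By this, (6) and the Borel–Cantelli lemma, almost surely for large $m$,
$$\max_{n\le2^m}n|t_n-p|\le m^{7/4}2^{m/2},\qquad \max_{n\le2^m}\omega_n(h)<m^42^{m(\frac14+\frac1{2b})}.$$
Applying (5) for $2^{m-1}<n\le2^m$, we obtain
$$\eta_n-t_n=O_{a.s.}\big(n^{-\frac34+\frac1{2b}}\log^4n\big),\qquad \eta_n-p=O_{a.s.}\big(n^{-\frac12}\log^2n\big).$$

Finally, (A.1) gives $E_n(p)=F_n(\xi_p)$ and allows a Taylor expansion of $F^{-1}$ at $p$. Thus
$$R_n=\frac{\eta_n-t_n}{f(\xi_p)}+O_{a.s.}(n^{-1}\log^4n),$$
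and the theorem follows. ∎

We now build the examples. Call the two classes of the bipartition of the 3-regular tree *even* and *odd*. A *height function* is a map $\chi$ from the vertices to $\{0,1,2,\dots\}$, with even values at even vertices, such that:

- a vertex of height $k\ge1$ has one neighbour of height $k+1$ and two of height $k-1$;
- a vertex of height $0$ has three neighbours of height $1$.

We choose $\chi$ at random. Fix an edge, and give its ends the heights $k-1$ and $k$ with probability $2^{-k}$, $k\ge1$, in the order dictated by parity. Then extend $\chi$ outwards. At a vertex reached by an upward step, an independent fair coin decides which of the two remaining neighbours is the higher one. At a vertex reached by a downward step, the extension is forced.

**Lemma 3.3.** *The law of $\chi$ does not depend on the initial edge. Along any doubly infinite path without backtracking:*

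*(i) the height of a vertex is its distance to the nearest zero on that path;*

*(ii) the events $\{\chi(x)=0\}$, for $x$ even, are independent and have probability $\frac12$.*

**Proof.** Consider an admissible assignment of heights to a vertex and its three neighbours, with height $k$ at the centre. It has probability $2^{-k-1}$, whichever of the three edges is the initial one. The construction then continues in the same way. So adjacent initial edges give the same law, and hence all edges do.

A vertex of positive height has only one higher neighbour. The path therefore descends from it in at least one direction, and a descent continues until it reaches $0$. This proves (i).

For (ii), start the construction at an edge of the path containing the even vertex $x$. Then $P(\chi(x)=0)=\frac12$. From a zero, the path climbs to height exactly $k$ with probability $2^{-k}$ and then descends to the next zero, at distance $2k$. Given $\chi(x)=0$, these gaps are independent on both sides of $x$. This is the law of the successes in fair coin tossing on the even vertices. ∎

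Fix $b>2$ and put $a=\min\{1,(b_0/4)^{1/b}\}$. For $j\ge1$, let $L_j$ be the largest power of $2$ not exceeding
$$\max\{1,\ a(4^j/j)^{1/b}\}.$$
Then $L_1=1$ and, because $b>2$, $L_{j+1}/L_j\in\{1,2\}$.

Choose uniform residues $\theta_j$ modulo $L_j$ such that $\theta_{j+1}\equiv\theta_j\pmod{L_j}$. The *$j$-blocks* are the intervals of $L_j$ integers whose first element is congruent to $\theta_j$. Join each $j$-block to the $(j+1)$-block containing it. Almost surely this gives a tree of degree at most 3, in which the integers are the 1-blocks. Complete it to a 3-regular tree in which the integers are even, and sample $\chi$ on it.

Let $i^{(g)}$ be the $g$th ancestor of the integer $i$, that is, its $(g+1)$-block. Define the *level* of $i$ by
$$J_i=\min\{j\ge0:\chi(i^{(2j)})=0\}.$$
The blocks and levels are jointly stationary. Lemma 3.3 gives, conditionally on the blocks,
$$P(J_i\ge j)=2^{-j},\qquad \{J_i\ge j\}=\{\chi(i^{(j-1)})\ge j\},\qquad j\ge1. \tag{7}$$
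So the event $\{J_i=j\}$ is the same for all $i$ in a $j$-block. A *run of level $j\ge1$* is a $j$-block on which $J_i=j$. Each integer of level $0$ forms a run by itself. The runs partition $\mathbb Z$.

**Lemma 3.4.** *Give each run a position $W\in(0,1)$ in a stationary way. Suppose that, given the blocks and levels, the positions are uniform and pairwise independent. For $i$ in a run with position $W$, put*
$$V_i=2^{-J_i-1}(1+W).$$
*Then $(V_i)\in\mathcal P(b,b_0)$.*

**Proof.** Condition on the blocks. Each $V_i$ is uniform by (7). Fix $i$ and $i'=i+k$, and let $d\ge2$ be the smallest index for which they share a $d$-block.

The path from $i$ to $i'$ contains exactly $d$ even vertices. For $1\le j\le d$, it passes through $i^{(j-1)}$ at distance $j-1$ from $i$. By (7) and Lemma 3.3(i), $J_i\ge j$ holds if and only if the first $j$ even vertices of this path have nonzero height. Likewise, $J_{i'}\ge j'$ holds if and only if the last $j'$ do. Lemma 3.3(ii) now gives
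$$P(J_i\ge j,\ J_{i'}\ge j')=2^{-\min\{j+j',\,d\}},\qquad 0\le j,j'\le d. \tag{8}$$
These are the masses of the anchored dyadic boxes for the Hammersley set with $2^d$ points. Furthermore, $i$ and $i'$ belong to the same run exactly when one of their levels is at least $d$.

Let $g_j$ be the uniform distribution function on $(2^{-j-1},2^{-j}]$. On $[0,1]^2$, the function $H=H_{V_i,V_{i'}}$ equals
$$\Big[\sum_{j,j'}P(J_i=j,J_{i'}=j')g_j(s)g_{j'}(t)-st\Big]+\sum_{j\ge d}2^{-j-1}\big[\min\{g_j(s),g_j(t)\}-g_j(s)g_j(t)\big].$$
The first bracket interpolates bilinearly between its values at the points $(2^{-j},2^{-j'})$. By (8) and the description of common runs, these values lie in $[0,2^{-d}]$, and they vanish when $j+j'\le d$. The last sum is nonnegative and supported in $[0,2^{-d}]^2$, where $H\le2^{-d}$ trivially. Hence
$$0\le H(s,t)\le2^{-d}\,\mathbf 1_{\{st\le2^{2-d}\}},\qquad \iint H\le4d\,4^{-d}.$$
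Since $1\le k<L_d$, we have $d4^{-d}\le(a/k)^b$, so $\iint H\le b_0k^{-b}$. The conditional marginals do not depend on the blocks, so the unconditional $H$ is the average of the conditional ones. ∎

Let $(V_i)$ be as in Lemma 3.4. Let $(B_i)$ be Bernoulli variables with mean $p$, jointly stationary with $(V_i)$. Suppose that for $i\ne i'$, the variables $B_i$, $B_{i'}$ and the whole sequence $V$ are independent. Let $(V_i')$ be a further sequence from Lemma 3.4, with independent positions, and independent of everything else. Put
$$X_i=\begin{cases}p-pV_i'&\text{if }B_i=1,\\ p+qV_i&\text{if }B_i=0.\end{cases} \tag{9}$$

Each $X_i$ is uniform. The function $H_{X_i,X_{i'}}$ is a rescaled copy of $q^2H_{V_i,V_{i'}}$ on $(p,1]^2$. It is a reflected and rescaled copy of $p^2H_{V_i',V_{i'}'}$ on $[0,p]^2$, and it vanishes elsewhere. Since $p^4+q^4\le1$, it follows that $(X_i)\in\mathcal P(b,b_0)$. Moreover,
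$$R_n=\xi_{n,p}-t_n,\qquad t_n=2p-\frac1n\sum_{i=1}^nB_i.$$

We shall use levels $j$ with $2^{-j}\asymp n^{-1/2}$. For these,
$$L_j\asymp(n/\log n)^{1/b},\quad (n2^{-j}L_j)^{1/2}\asymp ns_n,\quad L_j=o(ns_n),\quad ns_n=o(\sqrt n). \tag{10}$$
For an interval $T$ with $|T|\le2n$, inequality (4) applied to $(V_i)$ shows that
$$\#\{i\in T:J_i=j\}\ \text{ and }\ \#\{i\in T:J_i>j\}\ \text{ both equal }\ |T|2^{-j-1}+O_P(ns_n). \tag{11}$$

**Proof of Theorem 2.2.** In (9), take the positions and the $B_i$ mutually independent, and independent of the blocks and levels. Then $\sqrt n(t_n-p)$ converges in law to $N(0,pq)$.

When $p<t_n<1$, write $t_n=p+q2^{-j-1}(1+\tau)$ with $0<\tau\le1$. Put
$$G_n^+=\{K^{-1}\le\sqrt n(t_n-p)\le K,\ \ \gamma\le\tau\le1-\gamma\}.$$
Define $G_n^-$ symmetrically, from $t_n=p-p2^{-j-1}(1+\tau)$. In the scale of $\sqrt n(t_n-p)$, the condition on $\tau$ removes $O(\log K)$ intervals of total length $O(\gamma K)$. So $\liminf_nP(G_n^+\cup G_n^-)$ is arbitrarily close to 1 if we take $K$ large and then $\gamma$ small. It is enough to prove
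$$\limsup_nP(G_n^\pm,\ |R_n|\le\varepsilon s_n)\le c\sqrt\varepsilon, \tag{12}$$
where $c$ may depend on $K$ and $\gamma$. We treat $G_n^+$. The other case is the same with $V'$ in place of $V$.

The quantities $j$, $\tau$ and the event $G_n^+$ depend only on $(B_i)$. On $G_n^+$, outside an event of probability $o(1)$, the following two statements hold. By (11), the interval $[1,n]$ contains at least $n2^{-j-2}/L_j$ complete runs of level $j$. By the exponential bound for binomial tails, each of them contains at least $qL_j/2$ indices with $B_i=0$.

Given $(B_i)$, the blocks and the levels, we have
$$nF_n(t_n)=\text{constant}+\sum_\nu w_\nu\mathbf 1_{\{W_\nu\le\tau\}}.$$
Here $\nu$ ranges over the runs of level $j$, and $w_\nu\le L_j$ counts the indices $i\in\nu\cap[1,n]$ with $B_i=0$. By (10), the conditional variance is at least $c(ns_n)^2$ when the two statements hold. Lemma A2 gives
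$$P\big(G_n^+,\ |F_n(t_n)-p|\le\sqrt\varepsilon\,s_n\big)\le c\sqrt\varepsilon+o(1). \tag{13}$$

If $|R_n|\le\varepsilon s_n$, then $F_n(t_n-2\varepsilon s_n)<p\le F_n(t_n+\varepsilon s_n)$, and so
$$|F_n(t_n)-p|\le F_n(t_n+\varepsilon s_n)-F_n(t_n-2\varepsilon s_n).$$
On $G_n^+$ and for large $n$, the right side has conditional mean at most $3\varepsilon s_n/q$ given $(B_i)$. Markov's inequality and (13) yield (12).

For $\rho>\frac34-\frac1{2b}$, it follows that $n^\rho|R_n|\to\infty$ in probability, and hence almost surely along a subsequence. ∎

To gain the factor $\log n$ in Theorem 2.3, we create a deficit of positions below a random point and then steer $t_n$ to that point. This takes two more lemmas. The first is a version on the circle of the construction in [9], where a randomly rotated bias of harmonic shape is compensated by mixing.

**Lemma 3.5.** *Let $N$ be large and put $\delta=\log N/(21\sqrt N)$. There exist pairwise independent uniform variables $W_1,\dots,W_N$, a uniform variable $\tau$, and an event $\Omega_0$ of probability $\frac12$ independent of $\tau$, with the following property. Given $\Omega_0$ and $\tau$, the $W_\nu$ are i.i.d., and*
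$$P(W_1\le\tau+\delta\mid\Omega_0,\tau)\le\tau-\delta\qquad\text{for }\tfrac14\le\tau\le\tfrac34.$$

**Proof.** Let $m=\lfloor\sqrt{N-1}\rfloor$. Let $\varphi$ be the Fejér density on $\mathbb R/\mathbb Z$ with Fourier coefficients $\varphi_k=(1-|k|/m)^+$, and put
$$\psi(u)=\frac2{\sqrt{N-1}}\sum_{k\ge1}\varphi_k\sin2\pi ku.$$
Then $|\psi|\le1$. On $\Omega_0$, take the $W_\nu$ conditionally i.i.d. with density $1+\psi(u-\tau)$. After averaging over $\tau$, two of them have joint density
$$1+\frac2{N-1}\sum_{k\ge1}\varphi_k^2\cos2\pi k(u-u'). \tag{14}$$

Off $\Omega_0$, take $W_\nu=\alpha+\sigma(\nu)/N+\zeta_\nu$ modulo 1. Here $\alpha$ is uniform, $\sigma$ is a uniform permutation of $1,\dots,N$, the $\zeta_\nu$ have density $\varphi$, and all are independent. For $\nu\ne\nu'$ and $k\ne0$,
$$Ee^{2\pi\mathrm ik(W_\nu-W_{\nu'})}=-\frac{\varphi_k^2}{N-1}.$$
The joint law is rotation invariant, so its density is (14) with the sign of the sum reversed. The mixture of the two cases is therefore pairwise independent and uniform.

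Uniformly in $\tau\in[\frac14,\frac34]$,
$$\int_0^\tau\psi(u-\tau)\,du=-\frac1{\pi\sqrt{N-1}}\sum_{k\ge1}\frac{\varphi_k}k(1-\cos2\pi k\tau)=-\frac{\log N+O(1)}{2\pi\sqrt{N-1}},$$
since the cosine sum is bounded by Abel summation. This is at most $-3\delta$ for large $N$. The conditional density is at most 2, so $(\tau,\tau+\delta]$ has conditional mass at most $2\delta$. ∎

**Lemma 3.6.** *Let $n$ be large and $0\le t\le\frac12\sqrt{pq/n}$. There exist pairwise independent Bernoulli variables $B_1,\dots,B_{2n}$ with mean $p$ such that, for every set $T$ of $n$ consecutive indices,*
$$P\Big(\Big|\sum_{i\in T}B_i-n(p-t)\Big|\le n^{1/4}\Big)\ge\frac15.$$

**Proof.** We mix two laws with equal weights. Under the first, $B_i$ indicates that the fractional part of $\alpha+i\beta$ is less than $p+\sigma t$. Here $\alpha,\beta$ are uniform, $\sigma$ is a fair sign, and the three are independent. Distinct $B_i$ then have covariance $t^2$.

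For the second law, round $2np$ randomly and without bias to a neighbouring integer, and place that many ones uniformly at random. Distinct coordinates have covariance at most
$$\frac{1/4-2npq}{2n(2n-1)}\le-\frac{pq}{4n}\le-t^2.$$
Mix this with the i.i.d. law so that the covariance is exactly $-t^2$. The overall mixture is uncorrelated, hence pairwise independent.

Under the first law and given $\sigma=-1$, put $Z=\sum_{i\in T}B_i-n(p-t)$. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. Parseval's identity in $\alpha$ gives
$$E(Z^2\mid\beta)\le\sum_{k\ge1}k^{-2}\min\{n,\|k\beta\|^{-1}\}^2.$$
Consequently,
$$E|Z|\le1+\sum_{k\le n^2}k^{-1}E\min\{n,\|k\beta\|^{-1}\}\le c\log^2n.$$
This case has probability $\frac14$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 2.3.** Let $j$ be the smallest integer with $2^{-j}\le\frac12\sqrt{pq/n}$. Put $N=\lceil2n2^{-j}/L_j\rceil$, take $\delta$ from Lemma 3.5, and put $\Lambda=n2^{-j-1}\delta$. By (10), $\log N\asymp\log n$ and
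$$L_j\sqrt N\asymp ns_n=o(\Lambda),\qquad \Lambda\asymp nr_n,\qquad n^{1/4}=o(\Lambda).$$

Independently of the blocks and levels, cut $\mathbb Z$ into *periods* of length $2n$ with a uniform phase. Independently for each period, proceed as follows.

1. Draw $(\tau,\Omega_0,W_1,\dots,W_N)$ from Lemma 3.5. Assign $W_1,W_2,\dots$ to the runs of level $j$ that begin in the period, in order, until the runs or the variables are exhausted.
2. Given this draw, generate the $B_i$ of the period from Lemma 3.6 with $t=q2^{-j-1}(1+\tau)$.

Give all remaining runs independent uniform positions. The construction is stationary, and Lemma 3.4 applies. Let $\mathcal G$ be generated by the blocks, the levels, the phase, the draws of step 1 and all positions. Given $\mathcal G$, the $B_i$ are pairwise independent with mean $p$. So (9) defines a sequence in $\mathcal P(b,b_0)$.

Let $A\in\mathcal G$ be the event that $[1,n]$ lies in one period, and that $\Omega_0$ occurs and $\frac14\le\tau\le\frac34$ for this period. Then $P(A)\ge\frac18$. On $A$, put
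$$u=2^{-j-1}(1+\tau+\delta),\qquad C=\#\{1\le i\le n:V_i\le u\}.$$
Thus $C$ counts the indices of level above $j$, together with those of level $j$ whose position is at most $\tau+\delta$.

By (11), with probability $1-o(1)$ at most $N$ runs of level $j$ begin in the period containing 1. At most one further run of level $j$ meets that period. On the intersection of this event with $A$, condition on the blocks, the levels, the phase and $\tau$. The contribution of level $j$ to $C$ then has variance at most $(N+1)L_j^2$. By Lemma 3.5 its mean is at most
$$(\tau-\delta)\,\#\{1\le i\le n:J_i=j\}+L_j.$$
Using (11) again, we obtain on $A$
$$C\le n2^{-j-1}(1+\tau-\delta)+o_P(\Lambda)=\frac{nt}q-\Lambda+o_P(\Lambda).$$

Let $x=p+qu=p+t+q\Lambda/n$. Given $\mathcal G$, the number of observations in $(p,x]$ has mean $qC$ and variance at most $C=O_P(\sqrt n)$. Therefore, on $A$,
$$n\big(F_n(x)-F_n(p)\big)\le nt-q\Lambda+o_P(\Lambda). \tag{15}$$
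By Lemma 3.6, with probability at least $\frac1{40}$, the event $A$ occurs and
$$|nF_n(p)-n(p-t)|\le n^{1/4}. \tag{16}$$

Adding (15) and (16), we see that with probability at least $\frac1{40}-o(1)$ both (16) and $F_n(x)<p$ hold. On that event $\xi_{n,p}>x$ and $t_n\le p+t+n^{-3/4}$. Hence
$$R_n>\frac{q\Lambda}n-n^{-3/4}\ge c\,r_n.\qquad∎$$

**Proof of Remark 2.** Take i.i.d. levels with $P(J_i=j)=2^{-j-1}$, $j\ge0$. For each $j$, cut $\mathbb Z$ into intervals of length $\ell_j=\lceil\sqrt{b_0}\,4^j\rceil$ with an independent uniform phase, and give each interval an independent uniform position. Put $V_i=2^{-J_i-1}(1+W)$, where $W$ is the position of the interval of order $J_i$ containing $i$.

Given the phases, $H_{V_1,V_{k+1}}(s,t)$ is the sum of the nonnegative terms
$$4^{-j-1}\big[\min\{g_j(s),g_j(t)\}-g_j(s)g_j(t)\big]$$
over the orders $j$ for which $1$ and $k+1$ share an interval. Its integral is at most $\sum_{j:\ell_j>k}16^{-j-1}\le b_0k^{-2}$. Use (9) with i.i.d. $B_i$ and i.i.d. uniform $V_i'$, independent of each other and of $V$. This gives a sequence in $\mathcal P(2,b_0)$.

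Let $j$ be the smallest index with $\ell_j\ge2n$, and put $y=q2^{-j-1}\asymp n^{-1/2}$. With probability at least $\frac18$, the set $[1,n]$ lies in one interval of order $j$ whose position exceeds $\frac34$. No observation then falls in $(p+y,\,p+\frac74y)$. Independently, $t_n$ lies in the middle third of this gap with probability bounded away from zero, by the central limit theorem. Since $\xi_{n,p}$ is an observation, these two events imply $|R_n|\ge y/4$. ∎

## Appendix A

**Lemma A1** (Hoeffding's identity; see [8] and [10]). *If $X,Y$ are square integrable and $g$ is Lipschitz, then*
$$\operatorname{Cov}(g(X),g(Y))=\iint g'(x)g'(y)H_{X,Y}(x,y)\,dx\,dy.$$

**Lemma A2** (a consequence of the Berry–Esseen inequality; see [11], Chapter V). *Let $Y_1,\dots,Y_m$ be independent with $|Y_\nu-EY_\nu|\le L$, and let $\sigma^2>0$ be the variance of their sum. There is an absolute constant $c$ such that, for every interval $I$,*
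$$P(Y_1+\dots+Y_m\in I)\le c\,\frac{|I|+L}\sigma.$$
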